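\documentclass{amsart}

\usepackage{amssymb}
\usepackage{bbm}

\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand\croc[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbbm{1}_{\left\{#1\right\}}}
\newcommand{\eqdef}{\stackrel{\text{\rm def.}}{=}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Second Moments and Downgrading]{A Second Moment Analysis of Resource Allocation with Downgrading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an overloaded link which gives new requests the minimal bit rate whenever its occupancy has reached a threshold. Arrivals are Poisson, service times are exponential, and jobs at the minimal bit rate have the smallest service rate. Arrival rates, capacity and threshold grow linearly with a parameter $N$. The scaled threshold is below the scaled capacity and lies strictly between the load with all requests downgraded and the load with none downgraded. In this regime Fricker, Guillemin, Robert and Thompson showed that the equilibrium occupancy, centered at the threshold, converges in distribution to the invariant law of a random walk on $\Z$. We give a short proof of their theorem from the equilibrium equations for second moments and the Cauchy--Schwarz inequality, with no fluid limit and no averaging principle. The proof also shows that the mean distance of the occupancy to the threshold is bounded and that the rejection probability is $O(1/N)$.
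\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
A video server which runs short of bandwidth can send a file at a lower resolution instead of refusing it. Fricker, Guillemin, Robert and Thompson~\cite{FGRT} analyzed a threshold rule of this kind and determined its equilibrium behavior on a large link. The purpose of this paper is to give an elementary proof of their main theorem.

\subsection*{Downgrading Policy}
A link of capacity $C$ is shared by $J$ classes of jobs. Class $j$ has Poisson arrivals with rate $\lambda_j$, exponential service times with rate $\mu_j\geq\mu_1$, and an integer bit rate $A_j$, with $1=A_1<\cdots<A_J$. The occupancy is the total bit rate in use. Given a threshold $C_0<C$, a new job
\begin{itemize}
\item keeps its class if the occupancy is below $C_0$;
\item becomes a job of class $1$ if the occupancy is in $[C_0,C)$;
\item is lost if the link is full.
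\end{itemize}

\subsection*{A Scaling Approach at Equilibrium}
In the regime of Kelly~\cite{Kelly}, the arrival rates are multiplied by $N$, while $C\sim cN$ and $C_0\sim c_0N$ with $c_0<c$. Put $\Lambda=\sum_j\lambda_j$, $\rho_j=\lambda_j/\mu_j$ and $\croc{A,\rho}=\sum_jA_j\rho_j$, and assume that $\Lambda/\mu_1<c_0<\croc{A,\rho}$. The main result of~\cite{FGRT}, see Theorem~2 and Corollary~1 there, is that at equilibrium, as $N$ goes to infinity,
\begin{enumerate}
\item the occupancy minus $C_0$ converges in distribution to the invariant law of an explicit random walk on $\Z$, whose jumps depend on the half-line it is in;
\item the probability of rejection vanishes, and the probability of being accepted without downgrading converges to
\[
\pi^-\eqdef\frac{c_0-\Lambda/\mu_1}{\croc{A,\rho}-\Lambda/\mu_1}.
\]
\end{enumerate}
Both statements are proved below under the same assumptions. See Theorem~\ref{main} and Corollary~\ref{perf}.

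The proof in~\cite{FGRT}, the only earlier one we know of, follows the usual route for controlled loss networks; see Bean et al.~\cite{Bean} and the survey of Zachary and Ziedins~\cite{ZZ}. A fluid limit is obtained from the averaging theory of Hunt and Kurtz~\cite{Hunt}, and its coefficients are computed with generating functions. Couplings with $M/M/\infty$ queues confine it to a region where it solves a linear differential equation, whose stability follows from a study of eigenvalues. The limits in time and in $N$ are then interchanged.

None of these steps is needed here. After an affine change of variables, the class populations become variables $Z_1,\ldots,Z_J$ which all drift toward the \emph{same} quantity, the centered indicator that the occupancy is below the threshold, at respective speeds $\mu_1,\ldots,\mu_J$. The equilibrium equations for their products give two facts, up to small errors.
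\begin{enumerate}
\item The slowest variable $Z_1$ has the smallest second moment.
\item Because of the threshold rule, a weighted average of the second moments of $Z_2,\ldots,Z_J$ is at most a fixed fraction, less than $1$, of that of $Z_1$.
\end{enumerate}
These facts are compatible only if all the second moments are small. The same computation bounds the mean distance of the occupancy to the threshold, and it remains to let $N$ go to infinity in the balance equations. The transient limit and the Wiener--Hopf formula for the limiting law, which are further results of~\cite{FGRT}, are neither used nor reproved.

Setting the mean drift of a quadratic function to zero is a classical technique. See Kingman~\cite{Kingman} for a single queue, Kumar and Kumar~\cite{KK} and Bertsimas et al.~\cite{BPT} for networks, Kumar et al.~\cite{KSK} for systems with losses, and Eryilmaz and Srikant~\cite{ES} for its use in place of process limits. Bertsimas and Ni\~no-Mora~\cite{BN} combine such equations with semidefinite constraints on second moments, of which the Cauchy--Schwarz inequality is the simplest case. Our final passage to the limit is a stationary version of the generator argument of~\cite{Hunt}, and the limiting objects are those of~\cite{FGRT}. The contribution of this paper is the change of variables and the comparison of second moments described above.

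\subsection*{Outline of the paper}
Section~\ref{Model} fixes the notation. The moment estimates are proved in Section~\ref{Moments}, and the limit theorem is deduced in Section~\ref{Limit}.

\section{Model description}\label{Model}
\subsection{Scaling Regime}
The capacity $C^N$ and the threshold $C_0^N$ are integers such that $C^N/N\to c$ and $C_0^N/N\to c_0$. Throughout the paper we assume that
\begin{equation}\tag{$R$}\label{Cond}
c_0<c,\qquad \frac{\Lambda}{\mu_1}<c_0<\croc{A,\rho},\qquad 0<\mu_1\leq\mu_j\quad\text{for }1\leq j\leq J.
\end{equation}
In particular $0<\pi^-<1$. A class $j\geq2$ with $\lambda_j=0$ is empty at equilibrium and can be deleted, so we take $\lambda_j>0$ for $j\geq 2$. The value $\lambda_1=0$ is allowed. Condition~\eqref{Cond} forces $J\geq2$, and the positive constants
\[
a_1\eqdef\frac{\Lambda-\lambda_1}{\mu_1},\qquad a_j\eqdef A_j\rho_j,\quad 2\leq j\leq J,
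\]
satisfy
\begin{equation}\label{gap}
\delta\eqdef\sum_{j=2}^Ja_j-a_1=\croc{A,\rho}-\frac{\Lambda}{\mu_1}>0.
\end{equation}
The parameter $N$ is always taken large enough, in particular so that $C_0^N+A_J\leq C^N$. The constants implied by $O(\cdot)$ depend neither on $N$ nor on the state.

\subsection{Equilibrium Equations}
The state is the vector $L=(L_j)\in\N^J$ of the numbers of jobs in each class, with $\croc{A,L}\leq C^N$. Define the following functions of the state:
\[
m=\croc{A,L}-C_0^N,\qquad I=\ind{m<0},\qquad B=\ind{m=C^N-C_0^N}.
\]
Under the downgrading policy, $L_j$ decreases by $1$ at rate $\mu_jL_j$ and increases by $1$ at rate
\begin{equation}\label{rates}
\begin{cases}
N\left(\Lambda-(\Lambda-\lambda_1)I-\Lambda B\right),& j=1,\\
N\lambda_jI,& 2\leq j\leq J.
\end{cases}
\end{equation}
The total jump rate is $O(N)$. Let $\Omega$ be the generator of this Markov process. The state space is finite and the empty state can be reached from every state, so the invariant distribution is unique. From now on $L$ has this distribution, and therefore
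\begin{equation}\label{bal}
\E(\Omega g)=0\quad\text{for every function $g$ of the state.}
\end{equation}
We write $L^N$ and $m^N$ when the dependence on $N$ matters.

\subsection{The Limiting Random Walk}
\begin{definition}\label{defQ}
For $\ell\in\R_+^J$, let $Q_\ell$ be the generator on $\Z$ given by
\begin{multline*}
Q_\ell f(x)=\sum_{j=1}^J\mu_j\ell_j\big(f(x-A_j)-f(x)\big)\\
+\ind{x<0}\sum_{j=1}^J\lambda_j\big(f(x+A_j)-f(x)\big)+\ind{x\geq0}\Lambda\big(f(x+1)-f(x)\big).
\end{multline*}
The vector $\ell^*$ is defined by
\begin{equation}\label{FP}
\ell_1^*=\frac{\Lambda}{\mu_1}-a_1\pi^-,\qquad \ell_j^*=\rho_j\pi^-,\quad 2\leq j\leq J.
\end{equation}
\end{definition}
Since $c_0=\Lambda/\mu_1+\delta\pi^-$, Relation~\eqref{gap} gives $\ell_1^*=c_0-\pi^-\sum_{j\geq2}A_j\rho_j$, so that $\ell^*$ is the vector of Proposition~3 of~\cite{FGRT}. Moreover $\ell_1^*>0$, because $a_1\leq\Lambda/\mu_1$ and $\pi^-<1$.

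\section{Moment Estimates}\label{Moments}
We first check that the link is rarely full. As in~\cite{FGRT}, the reason is that the occupancy has a negative drift above the threshold.

\begin{lemma}\label{full}
Under Condition~\eqref{Cond}, $\E(B)=O(1/N)$.
\end{lemma}
\begin{proof}
When $m\geq0$, an accepted job adds one unit to the occupancy, hence
\[
\Omega m\leq\Lambda N-\sum_{j=1}^JA_j\mu_jL_j\leq-\left(\mu_1C_0^N-\Lambda N\right).
\]
The jumps of $m$ are bounded by $A_J$ and, with $x^+=\max(x,0)$, one has $((x+h)^+)^2\leq(x^++h)^2$ for all real $x$ and $h$. Consequently, in every state,
\[
\Omega\left[(m^+)^2\right]\leq2m^+\,\Omega m+O(N)\leq-2\left(\mu_1C_0^N-\Lambda N\right)m^++O(N).
\]
Since $\mu_1c_0>\Lambda$, Relation~\eqref{bal} gives $\E(m^+)=O(1)$. Finally $B\leq m^+/(C^N-C_0^N)$ and $c>c_0$.
\end{proof}

\subsection*{A Change of Variables}
Let
\[
p_N\eqdef\frac{C_0^N/N-\Lambda/\mu_1}{\delta},\qquad V\eqdef I-p_N,
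\]
so that $p_N\to\pi^-$. By analogy with Relation~\eqref{FP}, define $Z_1,\ldots,Z_J$ by
\begin{equation}\label{defZ}
\frac{L_1}{N}=\frac{\Lambda}{\mu_1}-a_1(p_N+Z_1),\qquad \frac{L_j}{N}=\rho_j(p_N+Z_j),\quad 2\leq j\leq J.
\end{equation}
The variables $Z_j$ are $O(1)$ and their jumps are $O(1/N)$. Summing Relations~\eqref{defZ} with weights $A_j$ and using $\Lambda/\mu_1+\delta p_N=C_0^N/N$, we get
\begin{equation}\label{occ}
\frac{m}{N}=\sum_{j=2}^Ja_jZ_j-a_1Z_1.
\end{equation}
The rates~\eqref{rates} give $\Omega L_1/N=-\mu_1a_1(V-Z_1)-\Lambda B$ and $\Omega L_j/N=\lambda_j(V-Z_j)$ for $j\geq2$, that is,
\begin{equation}\label{drift}
\Omega Z_j=\mu_j(V-Z_j)+\ind{j=1}\frac{\Lambda}{a_1}B,\qquad 1\leq j\leq J.
\end{equation}
The next proposition gives both the tightness of the centered occupancy and the concentration of the populations.

\begin{proposition}[Concentration]\label{conc}
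Under Condition~\eqref{Cond},
\[
\E\left|m^N\right|=O(1)\quad\text{and}\quad\E\left(Z_j^2\right)=O(1/N),\quad 1\leq j\leq J.
\]
In particular, $L^N/N$ converges to $\ell^*$ in mean square.
\end{proposition}
\begin{proof}
Put $\sigma_j=\E(Z_j^2)^{1/2}$ and $\sigma=\min(\sigma_2,\ldots,\sigma_J)$. The product of a jump of $Z_i$ and a jump of $Z_j$ is $O(1/N^2)$ and the total jump rate is $O(N)$, so
\[
\Omega(Z_iZ_j)=Z_i\,\Omega Z_j+Z_j\,\Omega Z_i+O(1/N).
\]
Take expectations. By Relations~\eqref{bal} and~\eqref{drift} and Lemma~\ref{full},
\begin{equation}\label{prod}
(\mu_i+\mu_j)\E(Z_iZ_j)=\mu_j\E(VZ_i)+\mu_i\E(VZ_j)+O(1/N).
\end{equation}
For $i=j$ this reads
\begin{equation}\label{diag}
\E(VZ_j)=\sigma_j^2+O(1/N).
\end{equation}

\emph{The slowest class.} Take $i=1$ and $j\geq2$ in Relation~\eqref{prod}. Relation~\eqref{diag} and the Cauchy--Schwarz inequality $\E(Z_1Z_j)\leq\sigma_1\sigma_j$ give
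\[
(\sigma_1-\sigma_j)(\mu_j\sigma_1-\mu_1\sigma_j)=\mu_j\sigma_1^2+\mu_1\sigma_j^2-(\mu_1+\mu_j)\sigma_1\sigma_j\leq O(1/N).
\]
If $\sigma_1\geq\sigma_j$, the left-hand side is at least $\mu_1(\sigma_1-\sigma_j)^2$, because $\mu_j\geq\mu_1$. Thus $\sigma_1\leq\sigma_j+O(N^{-1/2})$ in all cases, and
\begin{equation}\label{slow}
\sigma_1\leq\sigma+O\big(N^{-1/2}\big).
\end{equation}

\emph{The threshold rule.} Fix $\eta>0$ such that $\eta\leq p_N\leq1-\eta$ for all large $N$. Since $V=1-p_N$ when $m<0$ and $V=-p_N$ when $m\geq0$, we have $Vm\leq-\eta|m|$. Multiplying Relation~\eqref{occ} by $V$, taking expectations and using Relation~\eqref{diag}, we obtain
\begin{equation}\label{sign}
\frac{\eta}{N}\,\E|m|+\sum_{j=2}^Ja_j\sigma_j^2\leq a_1\sigma_1^2+O(1/N).
\end{equation}

\emph{Conclusion.} By Relation~\eqref{gap}, the left-hand side of~\eqref{sign} is at least $(a_1+\delta)\sigma^2$. Taking square roots and then using Relation~\eqref{slow}, we get
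\[
\sqrt{a_1+\delta}\;\sigma\leq\sqrt{a_1}\,\sigma_1+O\big(N^{-1/2}\big)\leq\sqrt{a_1}\,\sigma+O\big(N^{-1/2}\big).
\]
As $\delta>0$, it follows that $\sigma=O(N^{-1/2})$, and then $\sigma_1=O(N^{-1/2})$ by Relation~\eqref{slow}. The right-hand side of~\eqref{sign} is therefore $O(1/N)$, which proves both estimates. The last assertion follows by comparing Relations~\eqref{FP} and~\eqref{defZ}, since $p_N\to\pi^-$.
\end{proof}

\section{Convergence of Invariant Distributions}\label{Limit}
We use one standard fact: an irreducible Markov chain on a countable set has at most one invariant probability, and is positive recurrent if it has one. See Theorem~1.7.7 of Norris~\cite{Norris} for example. It applies to an irreducible generator $Q$ with total jump rates bounded by $q$, by considering the transition matrix $\mathrm{Id}+Q/q$.

\begin{theorem}[Fricker et al.~{\cite[Theorem~2]{FGRT}}]\label{main}
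Under Condition~\eqref{Cond}, the Markov process with generator $Q_{\ell^*}$ is ergodic, and the equilibrium distribution of $m^N$ converges to its invariant distribution $\pi_{\ell^*}$ as $N$ goes to infinity.
\end{theorem}
\begin{proof}
Let $f$ be a function with finite support on $\Z$. For large $N$ it vanishes on $[C^N-C_0^N,+\infty)$, so that rejecting a job and accepting it in class $1$ have the same effect on $f(m^N)$ when the link is full. Hence, in every state,
\[
\Omega\left[f(m^N)\right]=N\,Q_{L^N/N}f(m^N).
\]
By Relation~\eqref{bal} the right-hand side has mean zero, so that
\[
\left|\E\left(Q_{\ell^*}f(m^N)\right)\right|\leq2\|f\|_\infty\sum_{j=1}^J\mu_j\,\E\left|\frac{L_j^N}{N}-\ell_j^*\right|,
\]
which goes to $0$ by Proposition~\ref{conc}. The same proposition shows that the sequence $(m^N)$ is tight. Since $Q_{\ell^*}f$ is bounded, every limit point $\nu$ of the distributions of $m^N$ is a probability on $\Z$ such that $\nu(Q_{\ell^*}f)=0$. Taking for $f$ the indicator function of each point gives $\nu Q_{\ell^*}=0$.

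The generator $Q_{\ell^*}$ has bounded rates. It is irreducible, since from every state it can jump upward, and it can jump by $-1$ because $\ell_1^*>0$. It is thus positive recurrent and $\nu$ is its unique invariant probability. The tight sequence has a single limit point, and therefore converges.
\end{proof}

Poisson arrivals see the equilibrium distribution. A job is therefore rejected with probability $\E(B)$, and a job of class $j\geq2$ is accepted without downgrading with probability $\P(m^N<0)$.

\begin{corollary}\label{perf}
Under Condition~\eqref{Cond}, the equilibrium probability of rejection is $O(1/N)$, and the equilibrium probability that a job of class $j\geq2$ is accepted without downgrading is
\[
\P\left(m^N<0\right)=\frac{C_0^N/N-\Lambda/\mu_1}{\croc{A,\rho}-\Lambda/\mu_1}+O(1/N).
\]
It converges to $\pi^-$, and $\pi_{\ell^*}(\{x<0\})=\pi^-$.
\end{corollary}
\begin{proof}
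The first assertion is Lemma~\ref{full}. Together with Relations~\eqref{bal} and~\eqref{drift}, it gives $\E(Z_j)=\E(V)+O(1/N)$ for every $j$. Relation~\eqref{occ} then yields
\[
\frac{\E(m^N)}{N}=\delta\,\E(V)+O(1/N).
\]
By Proposition~\ref{conc}, $\P(m^N<0)-p_N=\E(V)=O(1/N)$. The last assertion follows from $p_N\to\pi^-$ and Theorem~\ref{main}.
\end{proof}

\end{document}
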